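\documentclass[envcountsame]{llncs}

\usepackage{amsmath,amssymb}

\newcommand{\Agent}{\mathcal{A}}
\newcommand{\eqdef}{\stackrel{\Delta}{=}}
\newcommand{\NOR}{\mathsf{NOR}}
\newcommand{\PUR}{\mathsf{PURIFY}}

\title{Stochastic Dominance Equilibria of Tie-Free Abstract Games Are PPAD-Complete for Three Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
In an abstract strategic game, agents have preferences but no payoffs. A mixed profile is a stochastic dominance equilibrium if it is a Nash equilibrium for at least one choice of payoffs that respects the preferences. This paper determines the complexity of finding one in finite, explicitly given games that are tie-free, \textit{i.e.} whose preferences are acyclic and whose profiles have distinct outcomes. The problem is PPAD-complete for every fixed number of agents from three on. It remains hard when the preferences are linear orders and only the support of an equilibrium is requested. Therefore three-agent Nash equilibrium stays hard for an algorithm that may replace all the payoffs, even pairwise distinct ones, with any others that are ordered in the same way. In contrast, the problem is solvable in polynomial time when all agents but two have together a bounded number of joint strategies. Moreover, every tie-free game with $N$ profiles has such an equilibrium whose probabilities are multiples of $1/N^2$.
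\end{abstract}

\section{Introduction}

Nash's theorem~\cite{Nash51} requires real-valued payoffs, and the equilibria that it provides are PPAD-hard to compute~\cite{DGP09,CDT09}. Le Roux~\cite{LR07} studies abstract strategic games, where agents only have preferences over outcomes. He introduces probabilities in a small such game, and he observes that being an equilibrium then depends only on which strategies are used. He therefore replaces probability distributions with non-empty sets of strategies. For partially ordered preferences, the resulting non deterministic equilibria always exist and one of them can be computed in polynomial time, whatever the number of agents. These sets are meant to stand for the supports of mixed strategies, which raises the following question. Can an efficient algorithm always return the support of an actual mixed equilibrium, if it is free to choose any payoffs that respect the preferences? Put differently, is Nash equilibrium hard because of the values of the payoffs, or already because of their order?

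The mixed profiles in question are the stochastic dominance equilibria of Fishburn~\cite{Fishburn78}. If agents may declare indifferences that the payoffs must respect, the freedom of choice can be void. Indeed, a payoff function with two values is determined by its order up to an affine map, and two-agent games with such payoffs are PPAD-hard~\cite{AKV05}. The question is thus about games without ties, where the freedom is considerable. No two payoffs are forced to be equal, and every gap between consecutive payoffs can be made to dwarf all the others. For two agents this destroys the hardness: by a result of Allamigeon, Gaubert and Meunier~\cite[Proposition~1.5]{AGM20}, a Nash equilibrium can be found in polynomial time once the payoffs are chosen to grow fast enough.

Other approaches to mixing in ordinal games address different questions. Conitzer~\cite{Conitzer24} computes mediated equilibria that are valid for \emph{all} consistent payoffs, when they exist. Gemp, Qian, Lanctot and Larson~\cite{GQLL26} define best responses through a \emph{given} voting rule. The complexity of finding a Nash equilibrium for \emph{some} consistent payoffs does not seem to have been determined beyond two agents.

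\subsection{Contribution}

This paper answers the question above for finite games that are given by explicit tables and that are tie-free, \textit{i.e.} preferences are acyclic and distinct profiles have distinct outcomes.

The main result is that the order alone is hard as soon as there are three agents. From an instance of the PPAD-complete problem Pure-Circuit~\cite{DFHM22}, this paper builds a three-agent game where each agent ranks all the profiles strictly. For \emph{every} choice of payoffs respecting these rankings, the support of \emph{every} Nash equilibrium spells out a solution of the instance (theorem~\ref{thm:reduction}). Finding a stochastic dominance equilibrium is then PPAD-complete for every fixed number of agents from three on (theorem~\ref{thm:complete}). The proof only assumes that no agent uses a strategy that is stochastically dominated by another pure strategy. So it also applies to every theory of choice under risk that respects first-order stochastic dominance. Its main tool is a way of ranking profiles that enforces inequalities between probabilities regardless of the payoffs.

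The reduction needs three agents with many strategies, and this paper shows that this is no accident. When all agents but two have together a bounded number of joint strategies, an equilibrium can be computed in polynomial time (theorem~\ref{thm:algo}). This extends the two-agent case that follows from~\cite{AGM20}. The step from two to three agents thus separates polynomial time from PPAD-hardness, whereas both cases are hard when the payoffs are prescribed.

Two further results locate the difficulty. First, it does not come from continuity: a tie-free game with $N$ profiles always has an equilibrium whose probabilities are multiples of $1/N^2$ (theorem~\ref{thm:grid}). Second, it disappears when agents only compare profiles that differ in their own strategy, as in the example of~\cite{LR07}. In that case only supports matter, and an equilibrium is easy to find for any number of agents (lemma~\ref{lem:local}).

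\subsection{Contents}

Section~\ref{sect:games} recalls abstract strategic games and stochastic dominance equilibria. Section~\ref{sect:finite} discusses how much of the probabilities is needed. Section~\ref{sect:dom} proves the dominance result that underlies the reduction. Section~\ref{sect:three} proves hardness for three agents and draws two consequences. Section~\ref{sect:two} gives the algorithm for games with two large agents.

\section{Abstract Strategic Games and Stochastic Dominance}\label{sect:games}

This section fixes the games and the notion of equilibrium. Then it recalls why the notion can be expressed without payoffs.

The games are those of~\cite{LR07}, restricted to finite sets and acyclic preferences.

\begin{definition}[Abstract strategic games]
An abstract strategic game consists of agents $\Agent=\{1,\dots,n\}$, a finite set of profiles $S=S_1\times\dots\times S_n$, a function $P$ from $S$ onto a set of outcomes, and an acyclic relation $\lhd_a$ over the outcomes for each agent $a$. One reads $oc\lhd_a oc'$ as ``$a$ prefers $oc'$''. The game is \emph{tie-free} if $P$ is injective. It is \emph{linear} if it is tie-free and every $\lhd_a$ is a strict linear order.
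\end{definition}

All games below are tie-free, so outcomes are identified with profiles. It is assumed that $n\geq 2$, that the $S_a$ are disjoint, and that $|S_a|\geq 2$, since an agent without a choice can be ignored. In particular $\sum_a|S_a|\leq|S|$. Games are given by explicit tables, so polynomial means polynomial in $|S|$.

The elements of $S_{-a}=\prod_{b\neq a}S_b$ are the \emph{contexts} of agent $a$, and $(s;c)$ is the profile made of a strategy $s$ of $a$ and a context $c$. A mixed profile $x$ consists of one probability distribution $x_a$ over each $S_a$. It gives probability $x(c)=\prod_{b\neq a}x_b(c_b)$ to a context $c$, and this notation extends to sets by summation. A strategy is \emph{used} if its probability is positive. A non deterministic (nd) profile is a product $\sigma=\prod_a\sigma_a$ of non-empty sets $\sigma_a\subseteq S_a$. The support of $x$ is the nd profile of the used strategies.

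An equilibrium is a mixed profile that some payoffs can explain, as defined below.

\begin{definition}[Equilibrium]
A \emph{utility} for $a$ is a function $u_a:S\to\mathbb{R}$ such that $p\lhd_a p'$ implies $u_a(p)<u_a(p')$. A mixed profile is a \emph{stochastic dominance (sd) equilibrium} if it is a Nash equilibrium for some utilities $(u_a)_{a\in\Agent}$. An nd profile is \emph{realisable} if it is the support of an sd equilibrium.
\end{definition}

Such equilibria exist by Nash's theorem. When $x$ is rational, the Nash conditions and the conditions $u_a(p)+1\leq u_a(p')$ for $p\lhd_a p'$ form a linear system in the utilities. So one can check an sd equilibrium, and find utilities for it, in polynomial time.

Topological sorting extends a tie-free game to a linear game, and every sd equilibrium of the extension is an sd equilibrium of the original game. It therefore suffices to prove existence results and to give algorithms for linear games. In a linear game, the \emph{rank} $r_a:S\to\{1,\dots,|S|\}$ numbers the profiles from worst to best according to $a$.

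The next definition describes the deviations on which all utilities agree.

\begin{definition}[Dominance]
A mixed strategy $x'_a$ \emph{dominates} $x_a$ against $x_{-a}$ if, for every utility for $a$, it yields a strictly greater expected utility against $x_{-a}$. A mixed profile $x$ is \emph{undominated} if no agent $a$ uses a pure strategy that is dominated against $x_{-a}$ by another pure strategy.
\end{definition}

Every sd equilibrium is undominated. In a linear game, let $F^a_p(x)$ be the probability that $x$ yields $p$ or a profile that $a$ prefers to $p$. Up to additive constants, the expected utilities for $a$ are the sums $\sum_p\lambda_pF^a_p$ where all the $\lambda_p$ are positive. So a deviation is dominating \textit{iff} it decreases no $F^a_p$ and increases one of them, which is first-order stochastic dominance. The following characterisation goes back to~\cite{Fishburn78}.

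\begin{lemma}\label{lem:fishburn}
In a linear game, $x$ is an sd equilibrium iff for all $a$, no mixed strategy dominates $x_a$ against $x_{-a}$.
\end{lemma}

\begin{proof}
Necessity is clear. Conversely, assume that nothing dominates $x_a$. Then $x_a$ maximises $\sum_pF^a_p(x'_a;x_{-a})$ among the mixed strategies $x'_a$ such that $F^a_p(x'_a;x_{-a})\geq F^a_p(x)$ for all $p$. By linear programming duality, there are $\mu_p\geq 0$ such that $x_a$ maximises $\sum_p(1+\mu_p)F^a_p(x'_a;x_{-a})$ among all mixed strategies. This sum is an expected utility for $a$.\qed
\end{proof}

\section{From Continuous to Finite Non Determinism}\label{sect:finite}

This section identifies a class of games where only supports matter. Then it shows that probabilities do matter in general, but that a polynomial grid of them is enough.

Call a preference $\lhd_a$ \emph{local} if it only relates profiles that share their context in $S_{-a}$. The example in~\cite[Section~3]{LR07} has local preferences, which accounts for its behaviour.

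\begin{lemma}\label{lem:local}
In a tie-free game with local preferences, every mixed profile with a realisable support is an sd equilibrium, and a realisable nd profile can be found in polynomial time.
\end{lemma}

\begin{proof}
Let $x$ be a Nash equilibrium for the utilities $u_a$, and let $x'$ have the same support $\sigma$. For $c$ in $\sigma_{-a}$, multiply all the $u_a(s;c)$ by $x(c)/x'(c)$. By locality this yields utilities, and $x'$ is a Nash equilibrium for them.

For each context $c$ of $a$, choose $br_a(c)$ such that $(br_a(c);c)$ is maximal for $\lhd_a$. Iterate the function $p\mapsto(br_a(p_{-a}))_{a\in\Agent}$ until it cycles, and let $\sigma_a$ be the projection of the cycle on $S_a$. Every $s$ in $\sigma_a$ equals $br_a(c_s)$ for some $c_s$ in $\sigma_{-a}$. Take any utilities and any $x$ with support $\sigma$. Increasing $u_a(s;c_s)$ respects $\lhd_a$ and increases only the expected utility of $s$. So all strategies in $\sigma_a$ can be given the same expected utility, greater than that of the other strategies.\qed
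\end{proof}

The game below extends the preferences of that example to linear orders. Each cell displays the rank for agent $v$ and then the rank for agent $h$.
\[\begin{array}{c|c|c|}
\multicolumn{1}{c}{}&\multicolumn{1}{c}{h_1}&\multicolumn{1}{c}{h_2}\\
\cline{2-3}
v_1\;&\;1\quad 4\;&\;3\quad 1\;\\
\cline{2-3}
v_2\;&\;4\quad 2\;&\;2\quad 3\;\\
\cline{2-3}
\end{array}\]
Best responses are unique and there is no pure equilibrium, so both agents must mix. Let $\alpha$ and $\beta$ be the probabilities of $v_1$ and $h_1$. If the utility of $v$ takes the values $t_1<t_2<t_3<t_4$, then $v$ is indifferent when $\beta(t_4-t_1)=(1-\beta)(t_3-t_2)$. This can be arranged \textit{iff} $0<\beta<\frac12$, and likewise for $h$ and $\alpha$. So the sd equilibria form the open square $0<\alpha,\beta<\frac12$, and the uniform profile is not one of them.

The square has a non-empty interior. The reason is general: a small error can be absorbed by the utilities.

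\begin{lemma}\label{lem:absorb}
Let $x$ be a mixed profile of a linear game. Assume that for all $a$, the expected rank of every used strategy against $x_{-a}$ falls short of the best expected rank by less than $1$. Then $x$ is an sd equilibrium.
\end{lemma}

\begin{proof}
Let $\delta_s$ be the shortfall of $s$ if $s$ is used, and $0$ otherwise. Let $u_a(s;c)=r_a(s;c)+\delta_s$. The ranks are distinct integers and $0\leq\delta_s<1$, so $u_a$ is a utility. All used strategies are best responses for it.\qed
\end{proof}

With prescribed integer payoffs and three agents, all Nash equilibria may be irrational~\cite{Nash51}. In a tie-free abstract game, multisets of strategies of polynomial size suffice, as stated below.

\begin{theorem}\label{thm:grid}
Every tie-free game has an sd equilibrium whose probabilities are multiples of $1/|S|^2$. For every fixed number of agents, finding an sd equilibrium of a tie-free game is in PPAD.
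\end{theorem}

\begin{proof}
Assume that the game is linear and take a Nash equilibrium for the ranks. Round each probability up or down to a multiple of $1/|S|^2$, so that sums remain $1$ and zeros remain zeros. The distribution over the contexts of an agent moves by at most $\sum_b|S_b|/|S|^2\leq 1/|S|$ in $\ell_1$ norm. The ranks lie in an interval of length $|S|-1$, so every expected rank moves by less than $\frac12$, and lemma~\ref{lem:absorb} applies. By the same lemma, it suffices to find a profile whose used strategies are within $\frac12$ of the best expected rank. This is an approximate well-supported Nash equilibrium, and finding one is in PPAD for every fixed number of agents~\cite{DGP09}.\qed
\end{proof}

\section{A Dominance Result}\label{sect:dom}

This section builds linear preferences under which using a strategy certifies an inequality between probabilities of contexts.

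Informally, the strategies of an agent are arranged in a cycle, and each context is either high or low at each strategy. From one strategy to the next, some contexts rise, some fall, and all the others become slightly worse, as in a Condorcet cycle. This slight loss replaces the ties that are not available. A strategy can then beat its predecessor only thanks to the rising contexts. If their rise takes place strictly inside the fall of other contexts, they must moreover be more probable than those.

\begin{definition}[Schedule]
A \emph{schedule} for agent $a$ consists of an enumeration $s_1,\dots,s_M$ of $S_a$, sets $W_1,\dots,W_M\subseteq S_{-a}$, and a height function $h:S_{-a}\to\{1,2,3\}$. Every context must belong to some of the $W_j$ but not to all of them. Indices are taken modulo $M$, and
\begin{eqnarray*}
U_j&\ \eqdef\ &W_j\setminus W_{j-1},\\
D_j&\ \eqdef\ &\{d\in W_{j-1}\setminus W_j\,\mid\,\forall e\in U_j,\ h(e)<h(d)\}.
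\end{eqnarray*}
\end{definition}

Every schedule can be implemented by a preference.

\begin{lemma}\label{lem:schedule}
Given a schedule for $a$, one can compute in polynomial time a strict linear order $\lhd_a$ over $S$ such that for all $j$ and all $x_{-a}$,
\[x(U_j)\leq x(D_j)\quad\Rightarrow\quad s_{j-1}\mbox{ dominates }s_j\mbox{ against }x_{-a}.\]
In particular, if an undominated profile $x$ uses $s_j$, then $x(U_j)>x(D_j)$.
\end{lemma}

\begin{proof}
Every context $c$ belongs to some $U_j$, since it belongs to some but not all of the $W_j$. Let $age(j,c)$ be the least $i\geq 0$ such that $c\in U_{j-i}$. So $0\leq age(j,c)<M$. Define
\[\rho(s_j;c)\quad\eqdef\quad
\begin{cases}
\phantom{-}M\,h(c)-age(j,c)&\mbox{if }c\in W_j,\\
-M\,h(c)-age(j,c)&\mbox{otherwise.}
\end{cases}\]
Let $\lhd_a$ sort the profiles by increasing $\rho$, equal values being ordered arbitrarily. Fix $j$ and a utility $u$ for $\lhd_a$, and let $\Delta(c)=u(s_{j-1};c)-u(s_j;c)$.

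First let $c\notin U_j$. Then $age(j,c)=age(j-1,c)+1$, and $c\in W_j$ implies $c\in W_{j-1}$. So $\rho(s_j;c)<\rho(s_{j-1};c)$ and $\Delta(c)>0$.

Second let $e\in U_j$ and $d\in D_j$. Since $h(d)\geq h(e)+1$ and ages lie between $0$ and $M-1$,
\[\rho(s_j;d)\leq-M\,h(d)<\rho(s_{j-1};e)<0<\rho(s_j;e)=M\,h(e)<\rho(s_{j-1};d).\]
The four utilities are ordered in the same way, so $\Delta(d)>-\Delta(e)>0$.

Now assume $x(U_j)\leq x(D_j)$. It must be shown that $\sum_cx(c)\Delta(c)>0$. If $x(U_j)=0$, this follows from the first point. Otherwise $x(D_j)>0$. Let $\lambda$ be the greatest $-\Delta(e)$ for $e$ in $U_j$. By both points, $\lambda>0$ and
\[\sum_cx(c)\Delta(c)\ \geq\sum_{c\in D_j\cup U_j}x(c)\Delta(c)\ >\ \lambda\,x(D_j)-\lambda\,x(U_j)\ \geq\ 0.\]
This holds for every utility, which proves dominance.\qed
\end{proof}

For example, take three contexts $c_1,c_2,c_3$ with heights $3,2,1$, and let $W_j=\{c_j\}$. The function $\rho$ is as follows.
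\[\begin{array}{c|r|r|r|}
\multicolumn{1}{c}{}&\multicolumn{1}{c}{c_1}&\multicolumn{1}{c}{c_2}&\multicolumn{1}{c}{c_3}\\
\cline{2-4}
s_1\;&9\;&\;-8\;&\;-4\;\\
\cline{2-4}
s_2\;&\;-10\;&6\;&-5\;\\
\cline{2-4}
s_3\;&-11\;&-7\;&3\;\\
\cline{2-4}
\end{array}\]
After any increasing transformation of these numbers, $s_1$ can be a best response only if $x(c_1)>0$, and $s_2$ only if $x(c_2)>x(c_1)$, and $s_3$ only if $x(c_3)>x(c_2)$. The first agent of the next section repeats this pattern.

\section{Hardness for Three Agents}\label{sect:three}

Subsection~\ref{subsect:circuit} recalls pure circuits and expresses their gates by comparisons between probabilities. Subsection~\ref{subsect:game} builds a game out of three schedules. Subsection~\ref{subsect:decode} proves that its undominated profiles solve the circuit. Subsection~\ref{subsect:conseq} draws two consequences.

\subsection{Pure Circuits}\label{subsect:circuit}

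Pure circuits were introduced by Deligkas, Fearnley, Hollender and Melissourgos~\cite{DFHM22}. They are cyclic circuits with a third value.

\begin{definition}[Pure circuit]
A \emph{pure circuit} has nodes $1,\dots,N$ and gates of two types. A $\NOR$ gate has two inputs and one output, and a $\PUR$ gate has one input and two outputs. The three nodes of a gate are distinct, and every node is an output of exactly one gate. A \emph{solution} gives each node a value in $\{0,1,\bot\}$ such that the following holds.
\begin{itemize}
\item The output of a $\NOR$ gate is $1$ if both inputs are $0$, and it is $0$ if some input is $1$.
\item Some output of a $\PUR$ gate is in $\{0,1\}$. If its input is in $\{0,1\}$, then both outputs equal the input.
\end{itemize}
\end{definition}

Finding a solution of a pure circuit is PPAD-complete~\cite[Theorem~2.1]{DFHM22}.

Fix a pure circuit and add a node $0$ that belongs to no gate. The \emph{literals} are the elements of $L=\{0,\dots,N\}\times\{0,1\}$, and $(v,0)$ and $(v,1)$ are the literals of node $v$. Each node $v$ receives a set of literals $G_v$ and a bit $\beta_v$. Informally, the literals in $G_v$ push $v$ towards the value $\beta_v$.
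\[\begin{array}{l@{\qquad}c@{\qquad}c}
\mbox{node }v&G_v&\beta_v\\
\hline
\mbox{output of a $\NOR$ gate with inputs $i$ and $i'$}&\{(i,1),(i',1)\}&0\\
\mbox{first output of a $\PUR$ gate with input $i$}&\{(i,1)\}&1\\
\mbox{second output of a $\PUR$ gate with input $i$}&\{(i,0)\}&0\\
\mbox{node }0&\emptyset&0
\end{array}\]

Let $o$ be a new symbol. Its probability serves as a common threshold for all the gates, and its actual value is irrelevant.

\begin{lemma}\label{lem:circuit}
Let $y$ be a distribution over $L\cup\{o\}$. Assume that for every node $v$,
\begin{enumerate}
\item[(i)] $y(v,0)>y(o)$ or $y(v,1)>y(o)$,
\item[(ii)] $y(v,\beta_v)>0$ implies $y(G_v)>0$,
\item[(iii)] $y(v,1-\beta_v)>0$ implies $y(G_v)<y(o)$.
\end{enumerate}
Give $v$ the value $\beta$ if $(v,\beta)$ is its only literal in the support of $y$, and the value $\bot$ if both its literals are in the support. This is a solution of the circuit.
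\end{lemma}

\begin{proof}
Every node has a value by (i). By (ii), if $y(G_v)=0$ then $v$ has value $1-\beta_v$. By (iii), if $y(G_v)>y(o)$ then $v$ has value $\beta_v$. By (i), if a node $i$ has a value $\beta$ in $\{0,1\}$ then $y(i,\beta)>y(o)$ and $y(i,1-\beta)=0$.

Consider a $\NOR$ gate with output $v$. If both inputs are $0$ then $y(G_v)=0$, so $v$ is $1$. If some input is $1$ then $y(G_v)>y(o)$, so $v$ is $0$.

Consider a $\PUR$ gate with input $i$ and outputs $v$ and $v'$. By (i), $y(G_v)>y(o)$ or $y(G_{v'})>y(o)$, so $v$ is $1$ or $v'$ is $0$. If $i$ is $1$ then $y(G_v)>y(o)$ and $y(G_{v'})=0$, so both outputs are $1$. If $i$ is $0$ then $y(G_v)=0$ and $y(G_{v'})>y(o)$, so both outputs are $0$.\qed
\end{proof}

\subsection{The Game}\label{subsect:game}

The agents are named $A$, $B$ and $C$. Agent $B$ holds the values of all nodes in a single mixed strategy, as is customary since~\cite{DGP09}. Agent $C$ selects nodes. Agent $A$ tests inequalities about the strategy of $B$ at the selected nodes. Agents $B$ and $C$ mostly follow $A$, somewhat like the imitator in~\cite{MT10}. The usual reductions make all nodes almost equally probable by means of large equal payoffs. Those are not available here, and the probabilities of the nodes may be very uneven. The game enforces condition (i) instead.

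The strategies are as follows.
\begin{eqnarray*}
S_A&\ \eqdef\ &\{(v,\ell,t)\,\mid\,0\leq v\leq N,\ \ell\in L\setminus G_v,\ t\in\{1,2,3\}\}\\
S_B&\ \eqdef\ &L\cup\{o\}\\
S_C&\ \eqdef\ &\{0,\dots,N\}
\end{eqnarray*}
So there are $O(N^4)$ profiles. The following sets, where $0\leq v\leq N$, form a partition of $S_A$.
\begin{eqnarray*}
K_{(v,\beta_v)}&\ \eqdef\ &\{(v,\ell,1)\,\mid\,\ell\in L\setminus G_v\}\\
K_{(v,1-\beta_v)}&\ \eqdef\ &\{(v,\ell,2)\,\mid\,\ell\in L\setminus G_v\}\\
R_v&\ \eqdef\ &\{(v',\ell,3)\in S_A\,\mid\,\ell\mbox{ is a literal of }v\}
\end{eqnarray*}
Let $K$ be the union of the $K_\ell$ and let $R$ be the union of the $R_v$. Informally, the strategies in $K_\ell$ allow $B$ to use $\ell$, and those in $R_v$ certify condition (i) at $v$.

The preferences are given by lemma~\ref{lem:schedule} and the three schedules below, where the sets $W$ are indexed by the strategies.

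\paragraph{Agent $A$.} The strategies are enumerated lexicographically, for some order over $L$. So $(v,\ell,1)$, $(v,\ell,2)$ and $(v,\ell,3)$ are consecutive. The subsets of $S_B\times S_C$ are
\[W_{(v,\ell,1)}=G_v\times\{v\},\qquad W_{(v,\ell,2)}=\{(o,v)\},\qquad W_{(v,\ell,3)}=\{(\ell,v)\}.\]
The height of a context $(b,v)$ is $3$ if $b\in G_v$, it is $2$ if $b=o$, and it is $1$ otherwise.

\paragraph{Agent $B$.} The enumeration lists the literals $\ell_1,\dots,\ell_{2N+2}$ and then $o$. The subsets of $S_A\times S_C$ are
\[W_{\ell_j}=(K_{\ell_1}\cup\dots\cup K_{\ell_j})\times S_C,\qquad W_o=R\times S_C.\]
The height is $1$ on $W_o$ and $2$ elsewhere.

\paragraph{Agent $C$.} The enumeration is $1,\dots,N,0$. The subsets of $S_A\times S_B$ are
\[W_v=(R_0\cup\dots\cup R_{v-1})\times S_B\quad\mbox{for }v\geq 1,\qquad W_0=(K\cup R_N)\times S_B.\]
The height is $1$ on $W_0$ and $2$ elsewhere.

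\medskip
In each case the sets $W$ cover all contexts and two of them are disjoint, so these are indeed schedules.

\subsection{From Profiles to Solutions}\label{subsect:decode}

In this subsection $x$, $y$ and $z$ denote the mixed strategies of $A$, $B$ and $C$. The schedules translate into seven implications.

\begin{lemma}\label{lem:tests}
If $(x,y,z)$ is undominated, then the following holds.
\[\begin{array}{l@{\qquad}l@{\quad\Rightarrow\quad}l}
(A1)&x(v,\ell,1)>0&z(v)>0\ \wedge\ y(G_v)>0\\
(A2)&x(v,\ell,2)>0&z(v)>0\ \wedge\ y(o)>y(G_v)\\
(A3)&x(v,\ell,3)>0&y(\ell)>y(o)\\
(B1)&y(\ell)>0\ \wedge\ \ell\in L&x(K_\ell)>0\\
(B2)&y(o)>0&x(R)>x(K)\\
(C1)&z(v)>0\ \wedge\ v\geq 1&x(R_{v-1})>0\\
(C2)&z(0)>0&x(K)+x(R_N)>x(R)-x(R_N)
\end{array}\]
\end{lemma}

\begin{proof}
Apply lemma~\ref{lem:schedule} to each agent. For $A$, cyclically consecutive sets $W$ are disjoint, so $U=W$ at every strategy. At $(v,\ell,1)$ this gives $y(G_v)z(v)>0$. At $(v,\ell,2)$ one has $D=G_v\times\{v\}$, which gives $y(o)z(v)>y(G_v)z(v)$. At $(v,\ell,3)$ one has $D=\{(o,v)\}$, which gives $y(\ell)z(v)>y(o)z(v)$.

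For $B$, one has $U=K_\ell\times S_C$ at a literal $\ell$. At $o$ one has $U=R\times S_C$ and $D=K\times S_C$.

For $C$, one has $U=R_{v-1}\times S_B$ at $v\geq 1$. At $0$ one has $U=(K\cup R_N)\times S_B$ and $D=(R\setminus R_N)\times S_B$.\qed
\end{proof}

The next lemma shows that no node can be left out. Each node calls for the previous one. Node $0$ calls for both $o$ and $0$, whose conditions (B2) and (C2) contradict each other unless node $N$ is certified.

\begin{lemma}\label{lem:all}
If $(x,y,z)$ is undominated, then $x(R_v)>0$ for all $0\leq v\leq N$.
\end{lemma}

\begin{proof}
Let $I$ be the set of the nodes $v$ such that $x(R_v)>0$. The first step is to show that if $B$ uses a literal of $v$, then $v-1$ is in $I$, where $0-1$ stands for $N$. By (B1), agent $A$ uses some $(v,\ell,1)$ or some $(v,\ell,2)$. So $z(v)>0$ by (A1) and (A2). If $v\geq 1$, then $v-1$ is in $I$ by (C1). If $v=0$, then (A1) rules out $(0,\ell,1)$ because $G_0$ is empty. So $y(o)>0$ by (A2). Now (B2) and (C2) give
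\[x(K)+2x(R_N)\ >\ x(R)\ >\ x(K),\]
so $N$ is in $I$.

Agent $B$ uses a literal or $o$. So $I$ is non-empty, by the first step or by (B2). If $v$ is in $I$, then $B$ uses a literal of $v$ by (A3), so $v-1$ is in $I$. Therefore $I$ contains all nodes.\qed
\end{proof}

The main result is stated below.

\begin{theorem}\label{thm:reduction}
From a pure circuit one can build in polynomial time a three-agent linear game with the following property. For every undominated profile, and in particular for every Nash equilibrium for any utilities, a solution of the circuit can be read in polynomial time from the support of the strategy of the second agent.
\end{theorem}

\begin{proof}
Take the game of subsection~\ref{subsect:game} and an undominated profile $(x,y,z)$. It suffices to check the assumptions of lemma~\ref{lem:circuit}, whose solution depends only on the support of $y$. Condition (i) follows from lemma~\ref{lem:all} and (A3). Condition (ii) follows from (B1) and (A1). Condition (iii) follows from (B1) and (A2).\qed
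\end{proof}

Combined with section~\ref{sect:finite}, this settles the complexity of the problem.

\begin{theorem}\label{thm:complete}
For every fixed $n\geq 3$, finding an sd equilibrium of an $n$-agent tie-free game is PPAD-complete. Finding a realisable nd profile of an $n$-agent linear game is already PPAD-hard.
\end{theorem}

\begin{proof}
Membership is part of theorem~\ref{thm:grid}, and hardness for $n=3$ follows from theorem~\ref{thm:reduction}. For $n>3$, add agents with two strategies who rank all profiles involving their first strategy above all the others. They use only their first strategies in an sd equilibrium. The original agents keep their orders over the profiles where the new agents do so, and these orders are extended arbitrarily.\qed
\end{proof}

So, unless all problems in PPAD are solvable in polynomial time, no notion of nd equilibrium for three-agent linear games can be always existent, always realisable, and computable in polynomial time.

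\subsection{Consequences}\label{subsect:conseq}

One may hope to escape the hardness by giving up expected utility and extending the preferences to lotteries in some other way. Say that an extension is \emph{monotone} if the agent strictly prefers a lottery to every lottery that it stochastically dominates. Nothing else is required, not even transitivity. An equilibrium for such extensions is a mixed profile where no agent can obtain a strictly preferred lottery by changing its mixed strategy.

\begin{corollary}
In the game of theorem~\ref{thm:reduction}, every equilibrium for any monotone extensions of the preferences yields a solution of the circuit.
\end{corollary}

\begin{proof}
By lemma~\ref{lem:fishburn}, such an equilibrium is an sd equilibrium.\qed
\end{proof}

The second consequence concerns traditional games. When payoffs are non-negative, a mixed profile is a relative $\varepsilon$-well-supported equilibrium if every used strategy earns at least $1-\varepsilon$ times the best response payoff. Finding one is PPAD-hard for two agents and some constant $\varepsilon>0$~\cite{Rubinstein18}, and indeed for $\varepsilon\leq 1/57$~\cite{DFHM22}. (With payoffs of both signs, the analogous problem is hard for every constant $\varepsilon<1$~\cite{Daskalakis13}.) For three agents and positive payoffs, even an exponentially small share of the best payoff is hard to guarantee.

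\begin{corollary}
Fix a positive integer $d$. Given a three-agent game with positive integer payoffs written in binary, it is PPAD-hard to find a mixed profile where every used strategy earns at least $2^{-|S|^d}$ times the best response payoff.
\end{corollary}

\begin{proof}
Let $\gamma=2^{|S|^d}$. Equip the game of theorem~\ref{thm:reduction} with the payoffs $(2\gamma)^{r_a}$, which have polynomially many bits. Consider a profile as in the statement. For each used strategy $s$ of each agent $a$, multiply the payoffs of $a$ at all the $(s;c)$ by the factor that brings the expected payoff of $s$ up to the best response payoff. These factors lie between $1$ and $\gamma$, so the order of the payoffs is preserved. The profile is therefore an sd equilibrium.\qed
\end{proof}

\section{Equilibrium for Games with Two Large Agents}\label{sect:two}

This section computes an sd equilibrium in polynomial time when only two agents have many strategies. Subsection~\ref{subsect:cert} replaces equilibria with certificates that obey linear inequalities, for any number of agents. Subsection~\ref{subsect:search} shows that with two large agents, polynomially many candidates contain a certificate. The game is assumed to be linear throughout.

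\subsection{Certificates}\label{subsect:cert}

Let $\varphi(i)=2(n|S|)^2\,i+i^2$ for $1\leq i\leq n|S|$. The \emph{weight} of a profile for agent $a$ is
\[w_a(p)\quad\eqdef\quad\varphi\big((a-1)|S|+r_a(p)\big).\]
The weights are utilities, and their values are distinct positive integers of polynomial magnitude. Moreover a non-zero difference $\varphi(i)-\varphi(j)$ determines $i$ and $j$. Indeed it determines $i-j$ because $|i^2-j^2|<(n|S|)^2$, and then it determines $i+j$.

Informally, a certificate is a Nash equilibrium where sums and products are replaced with maxima and sums. For two agents this is the tropical viewpoint of~\cite{AGM20}.

\begin{definition}[Certificate]
A \emph{certificate} consists of an nd profile $\sigma$ and, for each agent $a$ and each $s$ in $\sigma_a$, a real number $\xi(s)$ and a \emph{witness} $c_s$ in $\sigma_{-a}$. Writing $\xi(c)$ for the sum of $\xi$ over the components of $c$, the following must hold for all $a$ and all $s$ in $\sigma_a$.
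\begin{equation}\label{eq:cert}
\forall s'\in S_a,\ \forall c\in\sigma_{-a},\qquad w_a(s';c)+\xi(c)\ \leq\ w_a(s;c_s)+\xi(c_s)
\end{equation}
\end{definition}

The usual logarithmic limit provides certificates.

\begin{lemma}\label{lem:cert-ex}
Every linear game has a certificate.
\end{lemma}

\begin{proof}
For each integer $\tau\geq 2$, let $x^\tau$ be a Nash equilibrium for the payoffs $\tau^{w_a}$. Along a subsequence, every $\log_\tau x^\tau_a(s)$ converges to some $\xi(s)$ in $[-\infty,0]$. Let $\sigma_a$ be the set of the $s$ in $S_a$ where $\xi$ is finite. It is non-empty since $\max_sx_a^\tau(s)\geq 1/|S_a|$. The logarithm in base $\tau$ of the expected payoff of any $s$ in $S_a$ converges to the maximum of $w_a(s;c)+\xi(c)$ for $c$ in $\sigma_{-a}$. A strategy $s$ in $\sigma_a$ is eventually used, so its limit is the greatest among the strategies of $a$. Any context that attains this limit is a witness for $s$.\qed
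\end{proof}

Conversely, a certificate yields an exact equilibrium.

\begin{lemma}\label{lem:cert-eq}
Given a certificate with rational $\xi$, one can compute in polynomial time an sd equilibrium with support $\sigma$.
\end{lemma}

\begin{proof}
Translate $\xi$ on each $\sigma_a$ so that its maximum is $0$. This preserves~(\ref{eq:cert}), whose right-hand side is now positive. Let $\omega$ be the greatest weight, and raise to $-\omega$ all smaller values of $\xi$. A context $c$ that involves a modified value satisfies $w_a(s';c)+\xi(c)\leq 0$ both before and after the change. So it is not a witness, and~(\ref{eq:cert}) still holds.

Let $\theta=n+\lceil\log_2|S|\rceil$, and let $x_a(s)$ be proportional to $2^{\lfloor\theta\xi(s)\rfloor}$ on $\sigma_a$ and zero elsewhere. These numbers have polynomially many bits. Let $s$ be in $\sigma_a$. If $(s;c_s)\lhd_a(s';c)$ and $c$ is in $\sigma_{-a}$, then $\xi(c)\leq\xi(c_s)-1$ by~(\ref{eq:cert}). Rounding costs less than $1$ per agent in the exponent, and the contexts outside $\sigma_{-a}$ have probability zero. So for all $s'$ and $c$,
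\[(s;c_s)\lhd_a(s';c)\quad\Rightarrow\quad x(c)\leq x(c_s)/|S|.\]

Now let $x'_a\neq x_a$. Let $s$ be a strategy that loses the most probability from $x_a$ to $x'_a$, and let $\delta>0$ be its loss. Then $s$ is in $\sigma_a$. The sum of the gains equals the sum of the losses, which is at most $\delta(|S_a|-1)$. So for $p=(s;c_s)$,
\[F^a_p(x'_a;x_{-a})-F^a_p(x)\ \leq\ -\delta\,x(c_s)+\delta(|S_a|-1)\,|S_{-a}|\,\frac{x(c_s)}{|S|}\ <\ 0.\]
Therefore $x'_a$ does not dominate $x_a$, and lemma~\ref{lem:fishburn} concludes.\qed
\end{proof}

In a certificate, every strategy of $\sigma$ is the unique best response to its witness. So $\sigma$ is also a non deterministic equilibrium in the sense of~\cite{LR07}. Some of these equilibria are thus always realisable, although theorem~\ref{thm:complete} shows that selecting one is hard.

\subsection{Finding a Certificate}\label{subsect:search}

Once $\sigma$ and the witnesses are known, (\ref{eq:cert}) is a linear system in $\xi$. The difficulty is that there are exponentially many nd profiles. With two large agents, the witnesses follow the arcs of a graph that branches only a bounded number of times, which yields the result below.

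\begin{theorem}\label{thm:algo}
Fix an integer $k\geq 1$. An sd equilibrium can be computed in polynomial time in the tie-free games such that $\prod_{a\geq 3}|S_a|\leq k$. This includes all two-agent tie-free games.
\end{theorem}

\begin{proof}
Assume that the game is linear. By linear programming and lemma~\ref{lem:cert-eq}, it suffices to list polynomially many choices of $\sigma$ and witnesses, one of which extends to a certificate.

Let $V=S_1\cup S_2$ and $m=|V|$. Let $Q=\prod_{a\geq 3}S_a$, which is a singleton if $n=2$. For $t$ in $V$ and $q$ in $Q$, the pair $(t,q)$ is a context of the agent $a\in\{1,2\}$ who does not own $t$. Let $br(t,q)$ be the best response of $a$ to it, and let $f(t,q)$ be the weight for $a$ of the resulting profile.

Consider a certificate, which exists by lemma~\ref{lem:cert-ex}. Let $Q'=\prod_{a\geq 3}\sigma_a$. Define a graph $\Gamma$ over $V$ as follows: for each $t$ and each $q$ that maximises $f(t,q)+\xi(q)$ over $Q'$, there is an arc labelled $q$ from $t$ to $br(t,q)$. By~(\ref{eq:cert}), if $s$ in $\sigma_1\cup\sigma_2$ has witness $(t,q)$, then $\Gamma$ has an arc labelled $q$ from $t$ to $s$. Call it the witness arc of $s$.

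First, there are few possible graphs. For $q\neq q'$, the $m$ numbers $f(t,q')-f(t,q)$ are pairwise distinct by the choice of $\varphi$. The number $\xi(q)-\xi(q')$ has $2m+1$ possible positions relative to them. The set $Q'$ and these positions determine $\Gamma$. So $\Gamma$ belongs to a list of at most $2^k(2m+1)^{k^2}$ graphs that can be computed from the game.

Second, the graphs of this list have few paths. For $q\neq q'$, at most one vertex has outgoing arcs with both labels, again because the $m$ numbers above are distinct. So at most $k^2$ vertices have several outgoing arcs, and each has at most $k$ of them. Call \emph{lasso} a path without repeated vertices together with one arc from a vertex of the path to its first vertex. Such a path is determined by its first vertex, its length, and one outgoing arc per branching vertex. So there are at most $m^2k^{k^2}\cdot mk$ lassos, and they can be listed in polynomial time.

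Third, a few lassos suffice. The agents $a\geq 3$ have at most $k$ strategies altogether. Let $V_0$ be the set of the elements of $V$ that occur in the witnesses of their strategies, so $|V_0|\leq 2k$. If $n=2$, let $V_0$ consist of any one element of $\sigma_1$. From each vertex of $V_0$, follow the witness arcs backwards until a vertex repeats. This traces a lasso. Remove from $\sigma_1$ and $\sigma_2$ all strategies outside these lassos. Both sets remain non-empty, since every arc joins $S_1$ and $S_2$. The witness of every remaining strategy involves only remaining strategies, and~(\ref{eq:cert}) merely loses inequalities. So the result is again a certificate.

The nd profile and the witnesses of this last certificate are determined by the following data: the sets $\sigma_a$ for $a\geq 3$, the at most $k$ witnesses of their elements, one graph of the list, and at most $2k$ lassos of this graph. For fixed $k$ there are polynomially many such choices. The algorithm enumerates them, discards those that do not give every selected strategy exactly one witness made of selected strategies, and solves~(\ref{eq:cert}) for the others.\qed
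\end{proof}

\section{Conclusion}

This paper asks whether Nash equilibrium becomes tractable when only preferences are given and the payoffs may be chosen freely. For explicitly given tie-free games, the answer is positive with two agents, and it remains so with further agents that have a bounded number of joint strategies. With three agents the problem is PPAD-complete, and the support alone is hard to find. Mixed equilibria of tie-free games can therefore be made finite objects, as was sought in~\cite{LR07}. However they cannot be made easy to compute, unless PPAD is, by any extension of linear preferences to lotteries that respects stochastic dominance. The upper bounds of this paper rely on outcomes being distinct. The complexity for two agents who rank the outcomes strictly, when one outcome may be attached to several profiles, is not settled here.

\end{document}
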